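\documentclass[a4paper,10pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\upshape(\roman*)},itemsep=0.2em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\PP}{\mathcal P}
\newcommand{\Lev}{\mathcal S}

\title{The Optimal Complexity of Newton Methods\\ for Nonlinear Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
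Newton's method for nonlinear optimal control converges quadratically from controls that are uniformly close to a coercive solution. This paper determines the cost of the global phase. For smooth problems with a coercive running cost, and without any convexity, the worst-case number of trajectory evaluations needed to bring the $L^\beta$ norm of the gradient below $\eps$ is of exact order $\eps^{-5/2+3/(2\beta)}$ for every $\beta\in[2,\infty]$. The upper bound is attained by a Newton method that integrates at most one Riccati equation per iteration. The lower bound holds for all deterministic methods, and for all randomized methods on any prescribed mesh. Thus the two-norm discrepancy makes the finite-dimensional rate $\eps^{-3/2}$ unattainable. For data with Lipschitz derivatives of order $r\ge2$, the exact exponent is $1+(1+1/r)(1-1/\beta)$. Under a uniform Legendre condition the rate $\eps^{-3/2}$ is restored, and for almost every linear perturbation of the terminal cost we obtain global convergence with a quadratic final rate.

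\medskip
\noindent\textbf{Keywords.} nonlinear optimal control, Newton's method, two-norm discrepancy, oracle complexity, Riccati equation

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020).} 49M15, 65K10, 90C60

\section{Introduction}

This paper concerns the minimization of
\begin{equation}\label{cost}
J(u)=\int_0^1 f(t,x(t),u(t))\dd t+g(x(1))
\end{equation}
over controls $u:[0,1]\to\RR^m$, where the state $x:[0,1]\to\RR^n$ solves
\begin{equation}\label{state}
\dot x(t)=b(t,x(t),u(t)),\qquad x(0)=x_0 .
\end{equation}
Any finite horizon reduces to this one by rescaling time. In terms of the Hamiltonian $H(t,x,u,p)=b(t,x,u)^\top p+f(t,x,u)$ and the adjoint equation
\begin{equation}\label{adjoint}
\dot p(t)=-H_x(t,x(t),u(t),p(t)),\qquad p(1)=g_x(x(1)),
\end{equation}
the gradient of $J$ is $J'(u)(t)=H_u(t,x(t),u(t),p(t))$. We call $u$ \emph{$(\eps,\beta)$-stationary} if $\norm{J'(u)}_{L^\beta}\le\eps$.

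Newton's method replaces $u$ by $u-J''(u)^{-1}J'(u)$, at the cost of one linear-quadratic problem. The second variation can be coercive in $L^2$ but not in $L^\infty$. Its dependence on $u$ is Lipschitz in $L^\infty$ but, in general, discontinuous in $L^2$. This is the two-norm discrepancy. Feng and Zhang \cite{FZ} showed that it does no harm locally: Newton's method converges quadratically from an $L^\infty$ neighborhood of a coercive solution. Two questions remain.
\begin{enumerate}
\item How can this regime be reached from an arbitrary control, and at what cost? Standard descent arguments make the gradient small in $L^2$, whereas the local theory needs smallness in $L^\infty$.
\item In finite dimensions, second derivatives lower the cost of $\eps$-stationarity from $\eps^{-2}$ to $\eps^{-3/2}$. Is this gain available in optimal control, or does the two-norm discrepancy have a price that every method must pay?
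\end{enumerate}

\subsection{Related work}

Second-variation algorithms date from the 1960s \cite{Mitter}. Building on Maurer's two-norm analysis \cite{Maurer}, Alt and Malanowski \cite{AM} and Dontchev et al.\ \cite{DHPY} proved local quadratic convergence of Lagrange--Newton methods; see \cite{CM} for a recent result. The closest work is \cite{FZ}, from which we take the setting, the representation of $J''$ and the Riccati test for coercivity. Gobet and Grangereau \cite{GG} globalized Newton's method in a space of bounded processes for strongly convex problems with linear dynamics. Xu and Shames \cite{XS} proved global convergence of a differential dynamic programming method in discrete time.

In finite dimensions, cubic regularization needs $O(\eps^{-3/2})$ evaluations \cite{NP,CGT}, and methods of order $r$ need $O(\eps^{-1-1/r})$ \cite{BGMST}. Carmon, Duchi, Hinder and Sidford \cite{CDHS} proved that these dimension-free rates are optimal. Gratton, Jerad and Toint \cite{GJT} extended the upper bounds to uniformly smooth Banach spaces. They require H\"older continuity of the highest derivative in the norm of the space and measure the gradient in the dual norm. For \eqref{cost} this excludes $L^2$, and the natural choice $L^3$ controls only the $L^{3/2}$ norm of the gradient. For the nonconvex problems considered here, we know of no earlier mesh-independent bound in $L^2$ better than the $O(\eps^{-2})$ of gradient descent, and of none in $L^\infty$.

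Several of our tools have precedents. Alternating regularized Newton steps with negative curvature steps is standard in finite dimensions \cite{RW}. Changing a control on a set of small measure underlies strong variation algorithms \cite{MP}, and pointwise smoothing steps are used to close norm gaps in local analyses \cite{UU}. Our lower bound uses resisting oracles \cite{NY}, random rotations \cite{WS}, links of the type introduced in \cite{CDHS}, and the idea of folding a long path into a bounded set \cite{HPV,Vavasis}.

\subsection{Main results}

For data with Lipschitz derivatives of order $r\ge2$ and for $\beta\in[2,\infty]$, we prove that the worst-case number of trajectory evaluations needed to find an $(\eps,\beta)$-stationary control is
\begin{equation}\label{rate}
\Theta\bigl(\eps^{-\varkappa(r,\beta)}\bigr),\qquad
\varkappa(r,\beta)=1+\Bigl(1+\frac1r\Bigr)\Bigl(1-\frac1\beta\Bigr)
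\end{equation}
(Theorems \ref{Tupper}, \ref{Thigh} and \ref{Tlower}). The case $r=2$ is the smoothness assumed in \cite{FZ}, and there the exponents are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $L^2$ & $L^\beta$ & $L^\infty$\\ \hline
general problems & $7/4$ & $5/2-3/(2\beta)$ & $5/2$\\
uniform Legendre condition (Theorem \ref{Tleg}) & $3/2$ & $3/2$ & $3/2$\\ \hline
\end{tabular}
\end{center}
In $L^\infty$, the two-norm discrepancy costs exactly one factor $1/\eps$ at every order $r$. In $L^2$, no order of smoothness brings the exponent down to $3/2$.

For $r=2$ the optimal method is explicit, its iterates satisfy the nonlinear state equation, and its output also satisfies an approximate second-order condition. A Riccati test decides when the pure Newton iteration can take over. Under the Legendre condition this happens after finitely many iterations for almost every linear perturbation of $g$ (Theorem \ref{Tgeneric}).

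As in \cite{CDHS}, the worst case is taken over all dimensions: the upper bounds do not depend on $m,n$, and the dimensions of the hard problems grow as $\eps\to0$. Differential equations are assumed to be solved exactly.

\subsection{Organization of the paper}

Section 2 fixes the problem class and the oracle, and collects basic estimates. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats the Legendre condition and the transition to quadratic convergence.

\section{Notation and preliminaries}

\subsection{Notation}

$\triangleright$ \emph{Norms.} The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the operator norm of a multilinear map, or the Lebesgue measure of a set. The norm of $L^\beta=L^\beta(0,1;\RR^m)$ is $\norm{\cdot}_\beta$. Inequalities for $J''(u)$ refer to quadratic forms on $L^2$.

$\triangleright$ \emph{Derivatives.} Unless arguments are displayed, derivatives of $b,g,H$ are evaluated along the current control, its state and its adjoint. We write $G=H_u$ and $R=H_{uu}$.

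$\triangleright$ \emph{Constants.} The positive constants $c,C$ may change from line to line. They depend only on the parameters $L$ and $r$ below.

\subsection{Preliminaries}

Fix $L\ge1$ and an integer $r\ge2$.

\begin{assumption}\label{A1}
The maps $b,f$ are Borel, and $b(t,\cdot,\cdot)$, $f(t,\cdot,\cdot)$, $g$ are of class $C^r$. Their values and first derivatives at the origin are bounded by $L$. Their derivatives of orders $2,\dots,r$ are bounded by $L$, and those of order $r$ are $L$-Lipschitz. The first derivative of $b(t,\cdot,\cdot)$ is bounded by $L$, and $|x_0|\le L$.
\end{assumption}

\begin{assumption}\label{A2}
For all arguments, $f(t,x,u)\ge |u|^2/L-L$ and $g(x)\ge-L(1+|x|)$.
\end{assumption}

Let $\PP_r(L)$ be the class of such problems in all dimensions. For $r=2$, Assumption \ref{A1} is the hypothesis of \cite{FZ}, up to the value of $L$. An optimal control need not exist. The initial control $u^0$ is arbitrary subject to $\norm{u^0}_\infty\le L$, and we put $\Lev=\{u\in L^\infty:J(u)\le J(u^0)\}$.

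\begin{definition}
A \emph{query} consists of a Borel control $u$ and a curve $x$, which is either the state of $u$ or a curve chosen by the method. The answer consists of $x$, the germs of $b(t,\cdot,\cdot)$ and $f(t,\cdot,\cdot)$ at $(x(t),u(t))$ for every $t$, and the germ of $g$ at $x(1)$. A \emph{method} knows $L,r,\eps,\beta,m,n,x_0$ and chooses each query from the previous answers. Its output, with the corresponding state, counts as its last query.
\end{definition}

Gradient, Newton and SQP methods are of this form, whatever their line search or trust region. Our upper bounds use only derivatives of order at most $r$ along solutions of \eqref{state}.

By Gronwall's inequality, $\norm x_\infty+\norm p_\infty\le C(1+\norm u_1)$. Hence $J(u^0)\le C$ and $J(u)\ge\norm u_2^2/(2L)-C$. So there is $D_0=D_0(L)$ with
\begin{equation}\label{apriori}
|J(u)|,\ \norm u_1,\ \norm x_\infty,\ \norm p_\infty\le D_0\qquad(u\in\Lev).
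\end{equation}
Assumption \ref{A2} then gives $D=D(L)\ge\max\{L,D_0\}+1$ such that
\begin{equation}\label{reset}
H(t,x,0,p)\le H(t,x,w,p)-1\qquad\text{if }|x|,|p|\le D_0,\ |w|\ge D-1 .
\end{equation}

The second G\^ateaux derivative of $J$ is the symmetric operator (see \cite[Section 3]{FZ})
\begin{equation}\label{hess}
J''(u)w=Rw+Kw,\qquad Kw=H_{ux}y+b_u^\top\psi,
\end{equation}
where
\begin{equation}\label{var}
\dot y=b_xy+b_uw,\quad y(0)=0;\qquad
-\dot\psi=b_x^\top\psi+H_{xx}y+H_{xu}w,\quad\psi(1)=g_{xx}y(1).
\end{equation}
Its quadratic form is $\int_0^1(y^\top H_{xx}y+2w^\top H_{ux}y+w^\top Rw)\dd t+y(1)^\top g_{xx}y(1)$.

\begin{lemma}\label{Lest}
Let $u$ and $\tilde u=u+v$ be bounded controls with $L^1$ norms at most $D$, and let tildes mark the quantities belonging to $\tilde u$. Then $|R|\le C$ and, for a.e.\ $t$,
\begin{gather}
\norm{Kw}_\infty\le C\norm w_1,\qquad
\norm{\tilde x-x}_\infty+\norm{\tilde p-p}_\infty\le C\norm v_1,\label{e1}\\
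|\tilde G(t)-G(t)|+|\tilde R(t)-R(t)|\le C(|v(t)|+\norm v_1),\label{e2}\\
|(J''(\tilde u)w-J''(u)w)(t)|\le C(|v(t)|+\norm v_2)(|w(t)|+\norm w_2),\label{e3}\\
|(\tilde G-G-J''(u)v)(t)|\le C(|v(t)|^2+\norm v_2^2),\label{e4}\\
|J(\tilde u)-J(u)-\ip Gv-\tfrac12\ip{J''(u)v}v|\le C\norm v_\infty\norm v_2^2,\label{e5}\\
J(\tilde u)-J(u)\le\int_0^1[H(t,x,\tilde u,p)-H(t,x,u,p)]\dd t+C\norm v_1^2.\label{e6}
\end{gather}
\end{lemma}

\begin{proof}
The adjoints are bounded, and hence so are all coefficients in \eqref{hess} and \eqref{var}. Gronwall's inequality gives $\norm y_\infty+\norm\psi_\infty\le C\norm w_1$ and \eqref{e1}. Therefore $G$ and each of these coefficients change by at most $C(|v(t)|+\norm v_1)$, which includes \eqref{e2}. The sources in the equations for $\tilde y-y$ and $\tilde\psi-\psi$ have $L^1$ norms at most $C\norm v_2\norm w_2$. Both differences are thus uniformly bounded by $C\norm v_2\norm w_2$, and \eqref{e3} follows. Integration along the segment from $u$ to $\tilde u$ gives \eqref{e4} and \eqref{e5}.

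With $\Delta=\tilde x-x$, integration by parts yields the classical increment formula
\[
J(\tilde u)-J(u)=\int_0^1[H(t,\tilde x,\tilde u,p)-H(t,x,u,p)-H_x^\top\Delta]\dd t+g(\tilde x(1))-g(x(1))-g_x^\top\Delta(1).
\]
Since $|H(t,\tilde x,\tilde u,p)-H(t,x,\tilde u,p)-H_x^\top\Delta|\le C|\Delta|(|\Delta|+|v|)$, we obtain \eqref{e6}.
\end{proof}

\section{Complexity analysis of a globalized Newton method}

\subsection{The Riccati equation and negative curvature}

When the Riccati test for coercivity fails, it produces a direction of negative curvature. The equation satisfied by this direction will allow us to bound it in $L^\infty$.

\begin{lemma}\label{Lric}
Let $\lambda>0$, and let $R\ge-\lambda I$ on a measurable set $E$. Put $\Lambda=\mathbf 1_E(R+2\lambda I)^{-1}$ and consider
\begin{equation}\label{ric}
\dot P+Pb_x+b_x^\top P+H_{xx}=(b_u^\top P+H_{ux})^\top\Lambda(b_u^\top P+H_{ux}),\qquad P(1)=g_{xx}.
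\end{equation}
\begin{enumerate}
\item If \eqref{ric} is solvable on $[0,1]$, then $J''(u)+2\lambda I$ is coercive on the functions supported in $E$. Hence there is a unique $v$ supported in $E$ with $J''(u)v+2\lambda v=-G$ on $E$.
\item Otherwise there are $t_*\in[0,1)$ and $v\neq0$, supported in $E\cap[t_*,1]$, such that $J''(u)v+2\lambda v=0$ on that set.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\Theta=-\Lambda(b_u^\top P+H_{ux})$. For $w$ supported in $E$, differentiating $y^\top Py$ and completing the square gives
\[
\ip{J''(u)w+2\lambda w}{w}=\int_E(w-\Theta y)^\top(R+2\lambda I)(w-\Theta y)\dd t\ge\lambda\norm{w-\Theta y}_2^2 .
\]
The Volterra operator $w\mapsto w-\Theta y$ has a bounded inverse, which proves coercivity.

(ii) Solve the linear matrix system
\[
\dot Y=b_xY+b_uV,\qquad-\dot X=b_x^\top X+H_{xx}Y+H_{xu}V,\qquad V=-\Lambda(H_{ux}Y+b_u^\top X),
\]
with $Y(1)=I$ and $X(1)=g_{xx}$. If $Y$ were everywhere invertible, $XY^{-1}$ would solve \eqref{ric}. So $Y(t_*)\zeta=0$ for some $t_*<1$ and $\zeta\ne0$. Set $v=\mathbf 1_{[t_*,1]}V\zeta$. On $[t_*,1]$ the corresponding solution of \eqref{var} is $(Y\zeta,X\zeta)$. The asserted equation follows from \eqref{hess}, and $v\ne0$ because $y(1)=\zeta$.
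\end{proof}

In case (i), $v$ is obtained from $P$ in the usual way, by one backward and one forward linear equation.

\subsection{Newton iteration}

Let $a>0$ be a small constant depending only on $L$, and choose
\begin{equation}\label{par}
0<\lambda\le1,\qquad s=a\lambda,\qquad0<\mu\le s^2,\qquad\rho=s\sqrt\mu .
\end{equation}
A time $t$ is \emph{regular} for $u$ if $|u(t)|\le D-1$, $R(t)\ge-\lambda I$, and the vector $d(t)=-(R(t)+2\lambda I)^{-1}G(t)$ satisfies $|d(t)|\le s$. The \emph{pointwise step} $w(t)$ is given by the first applicable rule below, with a measurable choice in the second.
\begin{enumerate}
\item If $|u(t)|>D-1$, then $w(t)=-u(t)$. We call this a \emph{reset}.
\item If $R(t)$ has an eigenvalue below $-\lambda$, then $w(t)$ is a corresponding eigenvector of length $s$ with $G(t)^\top w(t)\le0$.
\item Otherwise $w(t)=\min\{1,s/|d(t)|\}\,d(t)$.
\end{enumerate}

\begin{algorithm}\label{alg}
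Start from $u=u^0$. After every update, solve \eqref{state} and \eqref{adjoint} again.
\begin{description}
\item[Step 1.] Let $A$ be the set of irregular times. If $|A|>\mu$, choose $A'\subset A$ of measure $\mu$, add $\mathbf 1_{A'}w$ to $u$, and repeat Step 1.
\item[Step 2.] Obtain $v$ from Lemma \ref{Lric} with $E=[0,1]\setminus A$. If case (i) holds and $\norm v_2\le\rho$, add $v$ to $u$ and go to Step 3. Otherwise rescale $v$ so that $\norm v_2=\rho$ and $\ip Gv\le0$, add it to $u$, and return to Step 1.
\item[Step 3.] While $|A|>0$, add $\mathbf 1_Aw$ to $u$, where $w$ is the current pointwise step, and remove from $A$ the times that were regular before this update. When $|A|=0$, return $u$.
\end{description}
\end{algorithm}

An iteration means one update. It uses one query and at most one Riccati equation. Times removed in Step 3 are never revisited.

\begin{theorem}\label{Tupper}
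For every problem in $\PP_2(L)$, Algorithm \ref{alg} stops after at most $C\mu^{-1}\lambda^{-3}$ iterations. Its output $u$ belongs to $\Lev$ and satisfies
\begin{equation}\label{out}
\norm{J'(u)}_\beta\le C(\lambda^2\mu^{1/\beta}+\mu)\quad(2\le\beta\le\infty),\qquad J''(u)\ge-C\lambda I .
\end{equation}
In particular, for $\eps\le1$ the choice $\mu=c\eps$, $s^2=c\eps^{1-1/\beta}$ gives an $(\eps,\beta)$-stationary control in at most $C\eps^{-5/2+3/(2\beta)}$ iterations.
\end{theorem}

\begin{proof}
Whenever the smallness of $a$ is used, the constants involved are independent of $a$. All iterates will be seen to satisfy $\norm u_\infty\le D$. Pointwise steps clearly preserve this bound.

Consider an irregular time at which there is no reset. Rule (ii) gives $G^\top w+\frac12w^\top Rw\le-\lambda s^2/2$. Under rule (iii), $w=\vartheta d$ with $0<\vartheta<1$ and $|w|=s$, so
\begin{equation}\label{model}
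G^\top w+\tfrac12w^\top Rw=-(\vartheta-\tfrac12\vartheta^2)\,d^\top(R+2\lambda I)d-\lambda|w|^2\le-\lambda|w|^2 .
\end{equation}
The Taylor remainder is at most $Cs^3=Ca\lambda s^2$. In both cases, therefore,
\begin{equation}\label{point}
H(t,x,u+w,p)\le H(t,x,u,p)-\lambda s^2/4 .
\end{equation}

\emph{Updates in Step 1.} Let $u\in\Lev$, and let $\mu_1\le\mu$ be the measure of the reset times in $A'$. By \eqref{reset}, \eqref{point} and \eqref{e6}, the change in $J$ is at most
\[
-\mu_1-(\mu-\mu_1)\lambda s^2/4+C(D\mu_1+s\mu)^2\le-\mu\lambda s^2/8,
\]
where we used $\mu\le a^2\lambda^2$.

\emph{Updates in Step 2.} On its support, the step taken satisfies $(R+2\lambda I)v=-\vartheta G-Kv$ for some $\vartheta\in[0,1]$. The times in $E$ are regular, so \eqref{e1} gives
\[
\norm v_\infty\le s+C\rho/\lambda\le2s\le1 .
\]
Thus $\norm{u+v}_\infty\le D$. Moreover,
\begin{equation}\label{model2}
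\ip Gv+\tfrac12\ip{J''(u)v}v\le-\lambda\norm v_2^2 .
\end{equation}
This is immediate in case (ii) of Lemma \ref{Lric}, and in case (i) it follows as in \eqref{model}. By \eqref{e5}, $J$ decreases by at least $\lambda\norm v_2^2/2$. Unless the algorithm passes to Step 3, this equals $\mu\lambda s^2/2$. By \eqref{apriori}, Steps 1 and 2 make at most $C/(\mu\lambda s^2)$ updates.

\emph{Updates in Step 3.} Let $\hat u=u^\circ+v\in\Lev$ be the result of the last Step 2, and let $E$ and $A_0=[0,1]\setminus E$ be the sets used there. Later controls differ from $\hat u$ only on $A_0$, and $|A_0|\le\mu$. By \eqref{e1}, their states and adjoints stay within $C\mu$ of $\hat x,\hat p$, however many updates are made.

Put $\hat H(t,\cdot)=H(t,\hat x(t),\cdot,\hat p(t))$. At an irregular time in $A$, a reset lowers $\hat H(t,u(t))$ by at least $1$. Any other step at such a time lowers it by at least $\lambda s^2/4-C\mu s\ge\lambda s^2/8$. Since $|\hat H|\le C$ on the ball of radius $D$, Step 3 ends after at most $C/(\lambda s^2)$ updates.

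These updates do not increase $J$. Indeed, \eqref{model} with $\vartheta=1$ shows that a step at a regular time lowers $H$ by at least $\lambda|w|^2/2$. So every pointwise step lowers $H$ by at least $c\lambda|w|^2$, while the error in \eqref{e6} is at most $C\mu\norm{\mathbf 1_Aw}_2^2$.

\emph{The output.} On $E$, the Newton equation, \eqref{e4} and \eqref{e2} give $|J'(u)|\le C\lambda|v|+C\mu$. Interpolation between $\norm v_2\le s\sqrt\mu$ and $\norm v_\infty\le2s$ gives $\norm v_\beta\le2s\mu^{1/\beta}$. At a time in $A_0$, the last step was $d(t)$, for which $G+Rd=-2\lambda d$ and $|d|\le s$. Afterwards only the state and adjoint changed, by at most $C\mu$. Hence the output satisfies $|J'(u)|\le C\lambda s$ and $R\ge-C\lambda I$ on $A_0$. This proves the first part of \eqref{out}.

For the second part, split $z\in L^2$ as $z_E+z_A$, with supports in $E$ and $A_0$. We have $|u-u^\circ|\le2s$ on $E$ and $\norm{u-u^\circ}_2\le Cs$. So Lemma \ref{Lric}(i) and \eqref{e3} give $\ip{J''(u)z_E}{z_E}\ge-C\lambda\norm z_2^2$. The remaining terms of $\ip{J''(u)z}z$ are
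\[
\ip{Rz_A}{z_A}+\ip{Kz_A}{z_A+2z_E}\ge-C(\lambda+\sqrt\mu)\norm z_2^2\ge-C\lambda\norm z_2^2 .\qedhere
\]
\end{proof}

\subsection{Methods of higher order}

The same two phases work at every order. In this subsection we count only queries, and not the work spent on the models.

\begin{theorem}\label{Thigh}
For $\eps\le1$ and $\beta\in[2,\infty]$, there is a deterministic method that finds an $(\eps,\beta)$-stationary control of every problem in $\PP_r(L)$ with at most $C\eps^{-\varkappa(r,\beta)}$ queries.
\end{theorem}

\begin{proof}
Take $a=a(L,r)$ small, $s\le a$, $\lambda=s^{r-1}/a$ and $\mu\le s^r$. Given $u\in\Lev$ with $\norm u_\infty\le D$, let $A_1=\{|u|>D-1\}$. If $|A_1|>\mu$, reset $u$ on a subset of measure $\mu$. By \eqref{reset} and \eqref{e6}, this lowers $J$ by at least $\mu/2$.

Otherwise, replace $b,f$ by their Taylor polynomials of degree $r$ at $(x(t),u(t))$, and $g$ by its Taylor polynomial at $x(1)$. Let $J_r$ be the resulting cost. For $\norm v_\infty\le s$, the model state of $u+v$ stays within $C\norm v_1$ of $x$. Along it, the data differ from the true data by at most $C(|v(t)|+\norm v_1)^{r+1}$, and their first derivatives by at most $C(|v(t)|+\norm v_1)^r$. Gronwall's inequality for the states and adjoints gives
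\[
|(J-J_r)(u+v)|\le C\norm v_{r+1}^{r+1},\qquad
|(J'-J_r')(u+v)(t)|\le C(|v(t)|^r+\norm v_r^r).
\]
The set $\{v:|v|\le s,\ v=0\text{ on }A_1\}$ is complete in $L^1$, and $Q(v)=J_r(u+v)+\lambda\norm v_2^2$ is bounded and continuous on it. By Ekeland's principle \cite{Ekeland}, this set contains a point $v$ with $Q(v)\le Q(0)$ that minimizes $Q+\mu\norm{\cdot-v}_1$. Then $|J_r'(u+v)+2\lambda v|\le\mu$ a.e.\ outside $A=A_1\cup\{|v|=s\}$, and $J(u+v)\le J(u)-\lambda\norm v_2^2/2$. Add $v$ to $u$, and repeat until $\norm v_2^2\le s^2\mu$. This takes at most $C/(\mu\lambda s^2)$ queries. At that point $|A|\le2\mu$, and $|J'|\le C\lambda|v|+C\mu$ outside $A$.

Now run Step 3 on $A$ with the following pointwise rule. Reset if $|u(t)|>D-1$. Otherwise let $w(t)$ minimize, over $|w|\le s$, the sum of $\lambda|w|^2$ and the Taylor polynomial of degree $r$ of $H(t,x,u+w,p)$ in $w$. Remove $t$ after the update if $|w(t)|<s$ and there was no reset. A step of length $s$ lowers $\hat H$ by at least $\lambda s^2-Cs^{r+1}-C\mu s\ge\lambda s^2/2$. After a shorter step, $|H_u|\le C\lambda s$ for the rest of the run. As before, this phase takes at most $C/(\lambda s^2)$ queries, and the output satisfies $\norm{J'}_\beta\le C(s^r\mu^{1/\beta}+\mu)$. It remains to choose $\mu=c\eps$ and $s^r=c\eps^{1-1/\beta}$.
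\end{proof}

\section{Lower complexity bounds}

We divide $[0,1]$ into about $1/\eps$ intervals. On each of them, $(\eps,\beta)$-stationarity forces the gradient below $\gamma\approx\eps^{1-1/\beta}$ at most times. We arrange that this takes about $\gamma^{-1-1/r}$ queries, and that work on an interval cannot begin until the preceding one is finished. In this section constants depend only on $r$, and the auxiliary letters of Section 3 are reused.

Fix a smooth function $h$ with $h=0$ on $(-\infty,0]$, $h=1$ on $[1,\infty)$ and $h'>0$ on $(0,1)$. For $\varrho\ge1$ let
\[
W_\varrho(z)=\int_0^{|z|}s\,h(s-\varrho)\dd s .
\]
This function is convex, vanishes for $|z|\le\varrho$, and is at least $(|z|^2-(\varrho+1)^2)/2$. Each of its derivatives of order at least two is bounded independently of the dimension.

\subsection{A long chain in a bounded set}

The stationary points of the hard functions of \cite{CDHS} escape to infinity as the tolerance tends to zero, which is incompatible with Assumption \ref{A2}. The next lemma supplies a uniformly coercive substitute.

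\begin{lemma}\label{Lchain}
There are constants $\theta\in(0,1)$, $\rho_1$ and $C$ with the following property. For an integer $q\ge2$ put
\[
\ell=1/q,\qquad\gamma=\ell^r,\qquad M=q^{r+1},\qquad\pi(z)=h(2-|z|/\rho_1)\,z .
\]
There is $m_0$ such that, for every $d$, there is a function $\varphi_e(y,z)$, jointly smooth in $e=(e_0,\dots,e_M)\in(\RR^d)^{M+1}$ and $(y,z)\in\RR^{m_0}\times\RR^d$, that satisfies the following for orthonormal $e$. Write $z_i=\ip{\pi(z)}{e_i}$.
\begin{enumerate}
\item $\varphi_e\ge(|y|^2+|z|^2)/2-C$. The value and gradient at the origin, and the derivatives of orders $2,\dots,r+1$ everywhere, are bounded by $C$.
\item If $|z_j|<\ell/2$ for all $j\ge i$, then the germ of $\varphi_e$ at $(y,z)$ is unchanged when $e_{i+1},\dots,e_M$ are replaced by $0$. If $i=0$, then $e_0$ may be replaced by $0$ as well.
\item If $|\nabla\varphi_e(y,z)|\le\theta\gamma$, then $|z|<\rho_1$. If also $\ip{\nabla_z\varphi_e(y,z)}{e_0}\ge\theta\gamma\ell$, then $z_M>2$.
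\end{enumerate}
\end{lemma}

\begin{proof}
A scalar clock $\tau$ will activate only $O(q^2)$ coordinates at a time, so that their joint norm stays bounded. The long range of the clock is then folded into a ball.

\emph{Step 1: the chain.} Put $Z=q^{r-1}$ and $\delta=1/Z$, and let $\tau\in[-2,Z+1]$. Call the indices $kq^2$, $0\le k\le Z$, \emph{keys}. Define
\[
\Psi(s)=h(2s-1),\qquad\Phi(s)=h\Bigl(\frac{s+2}4\Bigr),\qquad\chi_i(\tau)=h(3-|\tau-i\ell^2|).
\]
The functions $\vartheta_0=1-h(\tau)$, $\vartheta_Z=h(\tau-Z+1)$ and $\vartheta_k=h(\tau-k+1)-h(\tau-k)$ for $0<k<Z$ form a partition of unity. With $z_{-1}=z_{M+1}=0$, let $F(\tau,z_0,\dots,z_M)=F_1+F_2+F_3+F_4$, where
\begin{align*}
F_1&=-\gamma\ell\sum_{i=0}^M\chi_i(\tau)\,\Phi(z_i/\ell)\,[\Psi(z_{i-1}/\ell)+\Psi(z_{i+1}/\ell)],\\
F_2&=\gamma\sum_{i=0}^M\int_0^{-z_i}\Psi(s/\ell)\dd s,\qquad
F_3=-\gamma\sum_{i\text{ key}}\chi_i(\tau)\int_0^{z_i}\Psi(s/\ell)\,h(3-s)\dd s,\\
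F_4&=C_1\delta\,(\tau+2)\Bigl[1-2\sum_{k=0}^Z\vartheta_k(\tau)\,h(z_{kq^2}-1)\Bigr].
\end{align*}
At most $6q^2$ of the $\chi_i$ are nonzero at a given $\tau$, so $|\partial_\tau(F_1+F_3)|\le C\delta$. Choose $C_1$ such that
\begin{equation}\label{slow}
|\partial_\tau(F_1+F_2+F_3)|\le(C_1-1)\delta .
\end{equation}

All derivatives of $F$ of orders $1,\dots,r+1$ are bounded by $C$. For $F_4$ this holds because $\delta(\tau+2)\le4$ and at most two $\vartheta_k$ are nonzero. For the other terms, let $j$ be the number of differentiations in $z$. If $j\ge2$, the entries are $O(\ell^{r+1-j})$ and couple only neighboring indices, so H\"older's inequality bounds the operator norm. If $j\le1$, the derivatives of $F_1+F_3$ are $O(\delta)$, and $|\nabla F_2|\le\gamma\sqrt{M+1}\le2$.

\emph{Step 2: folding the clock.} The curve $S(\tau)=e^{-\tau^2/2}(\tau^j/\sqrt{j!})_{j\ge0}$ of square-summable sequences satisfies $\ip{S(\tau)}{S(\tau')}=e^{-(\tau-\tau')^2/2}$. Its derivatives therefore have constant norms, and $|S'|=1$. On $[-3,Z+2]$ consider
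\[
\Gamma(\tau)=\bigl(\sqrt\delta\,\tau(1+\tau^2)^{-1/4},\ S(\tau)-S(0)\bigr),\qquad
\ip\Gamma{\Gamma'}=\frac{\delta\tau(2+\tau^2)}{2(1+\tau^2)^{3/2}}+\tau e^{-\tau^2/2}.
\]
Its coordinate truncations converge in $C^{r+2}$ on this interval. A sufficiently long truncation, again denoted by $\Gamma$, takes values in some $\RR^{m_0}$ and satisfies $\Gamma(0)=0$, $\frac12\le|\Gamma'|\le2$, $|\Gamma^{(j)}|\le C$ for $0\le j\le r+2$, and
\begin{equation}\label{curve}
|\Gamma(\tau)-\Gamma(\tau')|\ge\tfrac12\min\{1,|\tau-\tau'|\},\qquad
\operatorname{sgn}(\tau)\ip{\Gamma}{\Gamma'}\ge\tfrac\delta4\min\{1,|\tau|\}.
\end{equation}

Let $\rho$ be a small constant, and let $y$ be at distance less than $2\rho$ from $\Gamma([-2,Z+1])$. By \eqref{curve}, the parameters with $|y-\Gamma|<2\rho$ lie in an interval of length at most $8\rho$. On that interval the second derivative of $\frac12|y-\Gamma|^2$ is at least $1/8$. So there is a unique nearest parameter $\tau(y)$, and by the implicit function theorem its derivatives of orders $1,\dots,r+1$ are bounded by $C$. With $\nu=y-\Gamma(\tau)$ we have
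\[
\nu\perp\Gamma',\qquad\nabla|\nu|^2=2\nu,\qquad\nabla\tau=\frac{\Gamma'}{|\Gamma'|^2-\ip\nu{\Gamma''}},\qquad\ip{\nabla\tau}{\Gamma'}\ge\tfrac12 .
\]
Put $V(\tau)=h(\tau-Z)+h(-1-\tau)$ and $\sigma(y)=(|\nu|^2+V(\tau))/\rho^2$. Note that $\tau V'(\tau)\ge0$. The set $\{\sigma\le3\}$ is a compact subset of the tube just described, and $-2<\tau<Z+1$ on it. Define
\begin{equation}\label{phi}
\varphi_e(y,z)=W_{22}(z)+\tfrac12|y|^2+h(2-\sigma)\bigl[F(\tau,z_0,\dots,z_M)-\tfrac12|y|^2\bigr]-C_2\,h(1-\sigma/3),
\end{equation}
where $z_i=\ip{\pi(z)}{e_i}$ and the last two terms are zero outside the tube.

The bound on $D\pi$ does not depend on $\rho_1$, and $\nabla W_{22}(z)=z$ for $|z|\ge23$. We may thus fix $\rho_1$ so that $|\nabla_z\varphi_e|\ge1$ for $|z|\ge\rho_1$. If $1\le\sigma\le2$, then $|\nu|^2\ge\rho^2/2$ or $\rho^2/2\le V\le2\rho^2$, and in either case $|\nabla\sigma|\ge c$. We may thus fix $C_2$ so that $|\nabla_y\varphi_e|\ge1$ there. Assertion (i) and the first part of (iii) follow. Assertion (ii) holds because $\Psi$ vanishes on $(-\infty,\frac12]$.

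\emph{Step 3: the clock lies in the core of the tube.} Assume both hypotheses of (iii), with $\theta$ sufficiently small. We show that $\sigma<1$. By \eqref{curve}, $\sigma<1$ on the ball $|y|<\rho$. Hence outside $\{\sigma\le3\}$ we have $|\nabla_y\varphi_e|=|y|\ge\rho$, which is excluded. The case $1\le\sigma\le2$ is excluded by the choice of $C_2$.

If $2\le\sigma\le3$, then $\nabla_y\varphi_e=y+\alpha\nabla\sigma$ with $\alpha\ge0$. For $|\tau|\ge\rho/2$, \eqref{curve} gives $\operatorname{sgn}(\tau)\ip{\nabla_y\varphi_e}{\Gamma'}\ge\delta\rho/8$. For $|\tau|<\rho/2$ we have $|\nu|\ge\sqrt2\rho$ and $|\Gamma|\le\rho$, so $\ip{\nabla_y\varphi_e}{\nu/|\nu|}\ge(\sqrt2-1)\rho$. Both cases are excluded, since $\gamma\le\delta$.

Thus $\sigma<1$. Taking the inner product of $\nabla_y\varphi_e$ with $\Gamma'$ now gives, for some $\alpha\ge0$,
\begin{equation}\label{clock}
|\partial_\tau F+\alpha V'(\tau)|\le4\theta\gamma<\delta .
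\end{equation}

\emph{Step 4: the chain is complete.} Near $z$, the map $\pi$ is the identity. Put $\zeta_i=-\partial F/\partial z_i$, $\zeta=\sum_i\zeta_ie_i$ and $\Lambda=h(|z|-22)$, so that $\nabla_z\varphi_e=\Lambda z-\zeta$. Every summand of $F$ is nonincreasing in every $z_i$, and hence contributes nonnegatively to $\zeta_i$. In particular $\Lambda z_0\ge\theta\gamma\ell$, so $\Lambda>0$ and $|z|>22$.

If $\zeta_i>0$ and $z_i>0$, then $|\tau-i\ell^2|<4$, and either $z_i\le2\ell$, or $i$ is a key and $z_i\le3$. There are at most $8q^2$ such indices, of which at most $8$ are keys. Therefore $\ip\zeta z\le\sqrt{32+72}\,|\zeta|\le\frac12|z||\zeta|$. Since $|\zeta|\le\Lambda|z|+\theta\gamma$, we get
\[
\Lambda|z|^2\le\theta\gamma|z|+\tfrac12|z|(\Lambda|z|+\theta\gamma).
\]
It follows that
\[
\Lambda|z|\le3\theta\gamma,\qquad|\zeta|\le4\theta\gamma,\qquad z_0\ge\theta\gamma\ell/\Lambda\ge\ell .
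\]
Take $4\theta<\min\{1,\min_{[-1,1]}\Phi'\}$. The contributions of $F_2$, $F_1$ and $F_3$ to $\zeta_i$ then show, in this order:
\begin{itemize}
\item $z_i>-\ell$ for all $i$;
\item if $\chi_i=1$ and a neighbor of $z_i$ is at least $\ell$, then $z_i>\ell$;
\item if $i$ is a key, $\chi_i=1$ and $z_i\ge\ell$, then $z_i>2$.
\end{itemize}

If $\tau\le0$, then $z_0>2$, so $\partial_\tau F\le-\delta$ by \eqref{slow}. As $V'\le0$, this contradicts \eqref{clock}. If $\tau\in[k,k+1]\subset[0,Z]$, then $\chi_i=1$ for $kq^2\le i\le(k+1)q^2$. The two key coordinates in this range are therefore both greater than $2$ or both less than $\ell$. Hence $|\partial_\tau F_4|=C_1\delta$ and $V'=0$, which again contradicts \eqref{clock}. So $\tau>Z$. If $z_M\le2$, then $z_M<\ell$, whence $\partial_\tau F\ge\delta$. As $V'\ge0$, this too contradicts \eqref{clock}. Thus $z_M>2$.
\end{proof}

\subsection{The hard control problems}

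Let $\eps$ be small, $N=\lfloor1/\eps\rfloor$ and $\mu=1/N\in[\eps,2\eps]$. Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_N$ of length $\mu$. For a constant $\theta_1>0$ fixed below, let $q$ be the largest integer with $\theta_1q^{-r}\ge4\eps^{1-1/\beta}$. With $\ell,\gamma,M$ as in Lemma \ref{Lchain},
\begin{equation}\label{gamma}
4\eps^{1-1/\beta}\le\theta_1\gamma\le2^{r+2}\eps^{1-1/\beta},\qquad NM\ge c\,\eps^{-\varkappa(r,\beta)} .
\end{equation}
Put $B=8(2\rho_1+1)$, $B_1=2^{r+4}B$, $W=W_{B_1}$ and $\kappa=\mu/(2\theta_1\gamma)\le1$.

The hidden data are unit vectors $a_1,\dots,a_N\in\RR^d$ and a Borel family of orthonormal frames $e(t)=(e_0(t),\dots,e_M(t))$ such that
\begin{equation}\label{align}
\bigl|\{t\in I_j:\ip{a_j}{e_0(t)}<\tfrac12\}\bigr|\le\mu/4\qquad(1\le j\le N).
\end{equation}
The control is $u=(y,z,\omega)$ and the state is $x=(\xi,\eta)$, with $\omega,\xi,\eta\in(\RR^d)^N$. Put $U(t,z)=h(\ip{\pi(z)}{e_M(t)}-1)$ and $I_0=\emptyset$, and define
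\begin{equation}\label{hard}
\begin{aligned}
&\dot\xi_j=\mathbf 1_{I_j}(t)\,\pi(z)+B\,\mathbf 1_{I_{j-1}}(t)\,U(t,z)\,a_j,\qquad\dot\eta=\omega,\\
&f=\varphi_{e(t)}(y,z)+\tfrac\kappa2|\omega|^2+W(\omega),\qquad g=-\ip\xi\eta+W(\xi)+W(\eta).
\end{aligned}
\end{equation}
Initially $\xi_1=B\mu a_1$, and all other components of the state vanish. By Lemma \ref{Lchain}(i), this problem lies in $\PP_r(L_r)$ for a constant $L_r$.

Completing the chain on $I_{j-1}$ sends a signal of size $\mu$ in the direction $a_j$. The cheap control $\omega$ amplifies this signal to size $\gamma$, which starts the chain on $I_j$. The next lemma makes this precise.

\begin{lemma}\label{Lrelay}
For sufficiently small $\eps$, every $(\eps,\beta)$-stationary control of \eqref{hard} satisfies
\[
s_j:=\frac1\mu\int_{I_j}U(t,z(t))\dd t\ge\frac12\qquad(1\le j\le N).
\]
\end{lemma}

\begin{proof}
Write $\xi,\eta$ for the terminal values and put $s_0=1$. Since $|\pi|\le2\rho_1$, we have $|\xi_j-B\mu s_{j-1}a_j|\le2\rho_1\mu$. Thus $|\xi|\le2B\sqrt\mu$, and \eqref{gamma} and $\beta\ge2$ give
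\[
|\xi|\le|\xi|/\kappa\le4B\theta_1\gamma/\sqrt\mu\le B_1 .
\]
For fixed $y$ and $z$, the cost is $\kappa$-strongly convex in $\omega\in L^2$, and its gradient vanishes at the constant control $\xi/\kappa$. Since $\norm{J'(u)}_2\le\eps$, it follows that $|\kappa\eta-\xi|\le\eps\le\mu$. Hence
\begin{equation}\label{eta}
\eta_j=2\theta_1\gamma\,(Bs_{j-1}a_j+\Delta_j),\qquad|\Delta_j|\le2\rho_1+1=B/8 .
\end{equation}
The adjoint of $\xi$ is the constant $-\eta$. On $I_j$, the $(y,z)$ component of $J'(u)$ is therefore
\[
\nabla\varphi_{e(t)}-\bigl(0,\ D\pi(z)^\top\eta_j+B\ip{\eta_{j+1}}{a_{j+1}}\nabla_zU\bigr),
\]
with the last summand absent for $j=N$. By \eqref{eta}, the subtracted vector has norm at most $C_3\theta_1\gamma$, where $C_3$ does not depend on $\theta_1$. Fix $\theta_1=\theta/(1+C_3)$.

Suppose that $s_{j-1}\ge\frac12$. By \eqref{gamma} and Markov's inequality, the set $\{|J'(u)|>\theta_1\gamma\}$ has measure at most $4^{-\beta}\eps\le\mu/4$; it is null if $\beta=\infty$. By \eqref{align}, at least half of the times in $I_j$ satisfy both $|J'(u)|\le\theta_1\gamma$ and $\ip{a_j}{e_0}\ge\frac12$. At such a time $|\nabla\varphi_{e(t)}|\le\theta\gamma$. So $|z|<\rho_1$, $D\pi(z)=I$, and $\nabla_zU$ is orthogonal to $e_0$. For small $\eps$ we obtain
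\[
\ip{\nabla_z\varphi_{e(t)}}{e_0}\ge2\theta_1\gamma\,(B/4-B/8)-\theta_1\gamma\ge\theta_1\gamma\ge\theta\gamma\ell .
\]
Lemma \ref{Lchain}(iii) gives $U=1$ at these times. Thus $s_j\ge\frac12$, and the claim follows by induction.
\end{proof}

\subsection{Optimality of the rates}

\begin{theorem}\label{Tlower}
For every $r\ge2$ there are $L_r,c,\eps_0>0$ such that the following hold for $L\ge L_r$, $\eps\le\eps_0$ and $\beta\in[2,\infty]$.
\begin{enumerate}
\item For every deterministic method there is a problem in $\PP_r(L)$ on which none of its first $c\,\eps^{-\varkappa(r,\beta)}$ queries is $(\eps,\beta)$-stationary.
\item For every finite partition of $[0,1]$ into intervals, and every randomized method whose query controls are constant on these intervals, there is a problem in $\PP_r(L)$ on which the same conclusion holds with probability at least $1/2$.
\end{enumerate}
\end{theorem}

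\begin{proof}
Divide the first $NM$ queries into $N$ phases of $M$ queries each. At the start of phase $j$ we \emph{release} $a_j$, together with $e_0$ on $I_j$. After the $i$th query of this phase has been submitted, we release $e_i$ on $I_j$. We answer each query from \eqref{hard}, with all unreleased vectors replaced by $0$.

Call the $i$th query of phase $j$ \emph{blind} if $|\ip{\pi(z(t))}{e_k(t)}|<\ell/2$ for $t\in I_j$ and $k\ge i$, and also for $t$ in all later intervals and all $k$. For a blind query, $U(t,\cdot)$ vanishes near $z(t)$ on $I_j\cup\dots\cup I_N$. By Lemma \ref{Lchain}(ii), our answer is then the correct answer for the complete problem. This includes the state, since $b$ does not depend on $x$. A blind query has $s_N=0$, so it is not $(\eps,\beta)$-stationary by Lemma \ref{Lrelay}. In view of \eqref{gamma}, it suffices to make all $NM$ queries blind while preserving \eqref{align}.

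(i) Take $d=8NM$. At the start of phase $j$, let $\Pi(t)$ be the orthogonal projection onto the span of the values $z(t)$ of all earlier queries. Its rank is at most $NM$. Averaging over an orthonormal basis gives a unit vector $a_j$ with $\int_{I_j}|\Pi a_j|^2\dd t\le\mu/8$. Hence $|\Pi a_j|^2\le\frac12$ outside a subset of $I_j$ of measure at most $\mu/4$. Where this inequality holds, let $e_0$ be the normalization of $a_j-\Pi a_j$. Elsewhere let $e_0$ be any unit vector in $\ker\Pi$. Then \eqref{align} holds.

After the $i$th query of the phase, choose a unit vector $e_i(t)$ orthogonal to $e_0(t),\dots,e_{i-1}(t)$ and to the values $z(t)$ of all queries so far, including this one. The Gram--Schmidt process makes all these choices Borel. Since $\pi(z)$ is parallel to $z$, every query is blind.

(ii) Refine the partition by the intervals $I_j$. Choose the $a_j$ independently and uniformly on the unit sphere, and put $e_0=a_j$ on $I_j$. On each cell of the refinement, independently complete $e_0$ to a uniformly random orthonormal frame. In the run described above, a query depends only on the random seed of the method and on the vectors already released. Conditionally on these, every other vector is uniform on the unit sphere of a subspace of dimension at least $d-M$. By Chebyshev's inequality, each inequality required for blindness fails with probability at most $16\rho_1^2/(\ell^2(d-M))$. The number of these inequalities is finite and independent of $d$. For large $d$, all queries are thus blind with probability at least $1/2$. Averaging over the hidden data gives the required problem.
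\end{proof}

Theorems \ref{Tupper}, \ref{Thigh} and \ref{Tlower} together prove \eqref{rate} for $L\ge L_r$.

\section{The Legendre condition and quadratic convergence}

Throughout this section $r=2$.

\subsection{Recovery of the finite-dimensional rate}

\begin{assumption}\label{A3}
$H_{uu}(t,x,u,p)\ge I/L$ for all $t,u$ and all $|x|,|p|\le D_0+1$.
\end{assumption}

This holds, for example, if $b$ is affine in $u$ and $f_{uu}\ge I/L$. It does not require $b_{uu}$ or $f_{uu}$ to be independent of $u$, so $J''$ may still be discontinuous in $L^2$.

\begin{algorithm}\label{alg2}
Let $a$ and $a_0$ be small constants depending on $L$, let $0<\lambda\le1$, and put $s=a\lambda$. Starting from $u^0$, repeat the following. If $\norm G_\infty>s$, add $-a_0G$ to $u$. Otherwise make the update of Step 2 of Algorithm \ref{alg} with $E=[0,1]$ and $\rho=s$, and stop if that step would pass to Step 3.
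\end{algorithm}

\begin{theorem}\label{Tleg}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, Algorithm \ref{alg2} with $\lambda=c\sqrt\eps$, $\eps\le1$, stops after at most $C\eps^{-3/2}$ iterations. Its output $u\in\Lev$ satisfies $\norm{J'(u)}_\infty\le\eps$ and $J''(u)\ge-\sqrt\eps\,I$. For large $L$, the order $\eps^{-3/2}$ is optimal among deterministic methods for every $\beta\in[2,\infty]$.
\end{theorem}

\begin{proof}
On $\Lev$ we have $\norm G_1\le C$. For small $a_0$, Lemma \ref{Lest} and Assumption \ref{A3} therefore apply along a gradient step. Such a step lowers $J$ by at least $a_0\norm G_2^2/2$. Integrating \eqref{hess} along it shows that the new gradient satisfies
\[
\norm{G^+}_\infty\le(1-a_0/L)\norm G_\infty+Ca_0\norm G_2 .
\]
By convexity, $\norm{G^+}_\infty^2\le(1-a_0/L)\norm G_\infty^2+Ca_0\norm G_2^2$. So for a suitable constant $C_4$, each gradient step lowers $\mathcal V=\norm G_\infty^2+C_4(J+D_0)\ge0$ by at least $cs^2$.

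A step $v$ of the other kind satisfies $\norm v_\infty\le L(\norm G_\infty+C\norm v_2)\le Cs$. By \eqref{model2} and \eqref{e5}, it lowers $J$ by at least $\lambda\norm v_2^2/2$. There are thus at most $C\lambda^{-3}$ such steps. By \eqref{e2}, each raises $\mathcal V$ by at most $Cs^2$. Since $\mathcal V\le C$ initially, there are also at most $C\lambda^{-3}$ gradient steps. After the last step, \eqref{e4} gives $\norm{J'(u)}_\infty\le C\lambda^2$, while Lemma \ref{Lric}(i) and \eqref{e3} give $J''(u)\ge-C\lambda I$.

For the lower bound, use Lemma \ref{Lchain} with the largest $q$ such that $\theta\gamma\ge4\eps$. For small $\eps$ we have $q\ge4$. Take $x=(y,z)$ and
\[
\dot x=u,\qquad x_0=0,\qquad f=\tfrac14|u|^2,\qquad g=\varphi_e(x)-\tfrac14|x|^2-\tfrac12\theta\gamma\ip z{e_0}.
\]
Here $\int_0^1J'(u)\dd t=\nabla\varphi_e(x(1))-(0,\frac12\theta\gamma e_0)$. By Lemma \ref{Lchain}(iii), every $(\eps,\beta)$-stationary control has $\ip{z(1)}{e_M}>2$. Choose $e_i$ orthogonal to the earlier frame vectors and to the values $z(1)$ of the first $i$ queries. As in Theorem \ref{Tlower}(i), this forces more than $M\ge c\eps^{-3/2}$ queries.
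\end{proof}

\subsection{Transition to quadratic convergence}

The next proposition shows how a small gradient in $L^\infty$ starts the local theory. It does not need Assumption \ref{A3}, and it is an a posteriori version of the local theorem of \cite{FZ}.

\begin{proposition}\label{Pswitch}
There is $\eps_1=\eps_1(L)>0$ with the following property. Let $\eps\le\eps_1$ and $\alpha=\eps^{1/5}$. Suppose that $u\in\Lev$, $\norm{J'(u)}_\infty\le\eps$ and $J''(u)\ge\alpha I$. Then the pure Newton iteration started at $u$ converges quadratically in $L^\infty$ to a stationary control $\bar u$ with $J''(\bar u)\ge\frac\alpha2I$.
\end{proposition}

\begin{proof}
Testing on functions with small support and using \eqref{e1}, we get $R\ge\alpha I$ a.e. If $J''(u)v=w\in L^\infty$, then $\norm v_2\le\norm w_\infty/\alpha$ and $|v|\le(|w|+C\norm v_2)/\alpha$. So $J''(u)^{-1}$ has norm at most $k=C\alpha^{-2}$ on $L^\infty$. By \eqref{e3}, $J''$ is $C$-Lipschitz on the unit $L^\infty$ ball around $u$, in the operator norms of both $L^\infty$ and $L^2$.

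Kantorovich's theorem \cite{KA} states that if $Ck^2\eps<\frac12$, the Newton iterates stay within $2k\eps$ of $u$ and converge quadratically to a zero of $J'$. Here $k^2\eps=O(\eps^{1/5})$ and $k\eps=O(\eps^{3/5})$. For small $\eps$ the theorem applies, and $J''\ge\frac\alpha2I$ throughout this ball.
\end{proof}

By \eqref{e5}, $\bar u$ is a strict local minimizer in $L^\infty$. By \cite[Section 4]{FZ}, $J''(u)-\alpha I$ is coercive if and only if $R-\alpha I$ is uniformly positive definite and \eqref{ric} with $\Lambda=(R-\alpha I)^{-1}$ is solvable on $[0,1]$. This leads to the following \emph{combined method}. For $\eps=2^{-i}\eps_1$, $i=1,2,\dots$, run Algorithm \ref{alg2} from $u^0$ and apply this test to its output, with $\alpha=\eps^{1/5}$. At the first success, switch to the pure Newton iteration.

\begin{theorem}\label{Tgeneric}
Let $\Xi$ be the set of $\xi\in\RR^n$ for which the problem with terminal cost $g(x)+\xi^\top x$ satisfies Assumptions \ref{A1}, \ref{A2} and \ref{A3}. For almost every $\xi\in\Xi$ and every $u^0$ with $\norm{u^0}_\infty\le L$, the combined method switches after finitely many iterations. It then converges quadratically in $L^\infty$ to a strict local minimizer with coercive second variation.
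\end{theorem}

\begin{proof}
For $|x|,|p|<D_0+1$, let $w(t,x,p)$ be the unique zero of $H_u(t,x,\cdot,p)$. It is bounded, and it is $C^1$ in $(x,p)$ with bounded derivative, uniformly in $t$. Substitute $u=w(t,x,p)$ in the differential equations \eqref{state} and \eqref{adjoint}, and solve them forward from $(x_0,p_0)$. The shooting map
\[
\Sigma(p_0)=p(1)-g_x(x(1))
\]
is $C^1$ on the open set of $p_0$ whose solutions stay in this region, and it does not depend on $\xi$. By Sard's theorem, almost every $\xi$ is a regular value of $\Sigma$. Fix such a $\xi\in\Xi$.

Suppose that the test fails for all outputs $u_i$. We have $|u_i-w(t,x_i,p_i)|\le L\norm{J'(u_i)}_\infty\to0$. Hence the pairs $(x_i,p_i)$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly, and so $u_i\to\bar u$ in $L^\infty$. The limit satisfies $J'(\bar u)=0$, $J''(\bar u)\ge0$ and $\Sigma(\bar p(0))=\xi$.

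If $J''(\bar u)v=0$, then $v=-R^{-1}(H_{ux}y+b_u^\top\psi)$, so \eqref{var} is the linearized shooting system. Its terminal condition says that $\Sigma'(\bar p(0))\psi(0)=0$. Thus $\psi(0)=0$, and hence $y$, $\psi$ and $v$ vanish. So $J''(\bar u)=R+K$ is injective. Since $R\ge I/L$ and $K$ is compact on $L^2$, it is invertible. Being nonnegative, it is coercive. By \eqref{e3}, the test then succeeds for large $i$ in the subsequence, a contradiction. Proposition \ref{Pswitch} completes the proof.
\end{proof}

In particular, suppose that a problem in $\PP_2(L)$ has $b$ affine in $u$ and $f$ uniformly convex in $u$. Applying Theorem \ref{Tgeneric} with all large integers $L$, we obtain its conclusion for almost every $\xi\in\RR^n$ and every bounded initial control.

\end{document}
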